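# Gated ReLU Networks and the NTK: Short Proofs and a Corrected Prediction Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks can be studied at infinite width through the Neural Tangent Kernel (NTK), and at finite width through convex programs. Dwaraknath, Ergen and Pilanci connected these views by showing that gated ReLU training is Multiple Kernel Learning (MKL) over a family of kernels that contains the NTK. We prove this result in full from a rescaling of the network, without passing through the group lasso. The statement that they call their main theorem is a bound on the prediction error. We show that it is false, so it has no proof at its stated strength. We then give elementary proofs of two corrections, each with half the stated error constant. For the gated program, the failure probability acquires a factor equal to the number of masks, and some power of that number is necessary. For the cone-constrained ReLU program, the stated regularization level and probability are valid as they stand.

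## 1 Introduction

Training a neural network is a non-convex problem, and much of the theory replaces it with a convex one. One approach lets the width grow until gradient flow behaves like regression with a fixed kernel, the NTK [2]. Another lists the activation patterns on the training set and obtains an exact finite convex program [3]. Removing the cone constraints from this program gives a group lasso, which trains a *gated* ReLU network [4, 5].

Dwaraknath, Ergen and Pilanci [1] relate the two approaches, with conclusions of two kinds. **(1)** Their headline result is that gated ReLU training is MKL and that the NTK is one of the feasible kernels (Theorems 4.3 and 5.1 and Corollary 5.2 there). **(2)** Their Theorem 6.1, introduced as the main theorem, bounds the in-sample error of the trained gated network. We give a shorter proof of the first conclusion, and we refute and repair the second. We know of no earlier correction.

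**Notation and Preliminaries.** The data matrix $X\in\mathbb R^{n\times d}$ is nonzero and has rows $x_k^T$. The target is $y\in\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean norm and $\Delta_p$ for the probability simplex. For a vector with blocks $w_i\in\mathbb R^d$, let $\|w\|_{2,1}=\sum_i\|w_i\|$. Square roots, absolute values and $(z)_+=\max\{z,0\}$ act entrywise. A ReLU network with hidden weights $u_j$ and output weights $a_j$ has outputs

$$\sum_{j=1}^m a_j(Xu_j)_+ . \tag{1}$$

**Our Contributions.**

- In Section 3, we identify gated ReLU training with MKL by one substitution: the kernel weights are the normalized squares of the output weights (Theorem 3.1).
- In Section 4, we deduce that NTK regression is the same training problem with a frozen output layer (Theorem 4.1 and Corollary 4.2).
- In Section 5, we show that **Theorem 6.1 of [1] is false**, even for a teacher with one neuron (Theorem 5.1), and we prove two corrected versions (Theorem 5.2).

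Complete proofs are in the supplementary material. They use no lemma of [1], no convex reformulation theorem, and no Gaussian concentration or comparison theorem.

## 2 Convex Programs and Kernels

We first fix the models and recall where they come from.

### 2.1 Convex Programs for Gated ReLU and ReLU Networks

A gate $g\in\mathbb R^d$ determines the mask $D(g)=\operatorname{diag}(\mathbb 1\{Xg\ge0\})$. Let $D_1,\dots,D_p$ be the distinct masks, and put $\Phi_i=D_iX$. A *minimally complete* gate set contains one gate for each mask. With such gates, the gated ReLU training objective with weight decay $\lambda>0$ is

$$F_\lambda(a,u)=\Big\|\sum_{i=1}^p a_i\Phi_iu_i-y\Big\|^2+\lambda\big(\|a\|^2+\|u\|^2\big). \tag{2}$$

Write $\Phi w=\sum_i\Phi_iw_i$. The convex programs of [3, 4], normalized as in Section 6 of [1], both have the form

$$\min_{w\in C}\ \frac1n\|\Phi w-y\|^2+\lambda\|w\|_{2,1}. \tag{3}$$

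- The **gated program** has $p$ blocks and $C=\mathbb R^{pd}$.
- The **ReLU program** has $2p$ blocks, with $\Phi_{p+i}=-D_iX$. The set $C$ requires $w_i$ and $w_{p+i}$ to lie in the cone $\{u:(2D_i-I)Xu\ge0\}$. On this cone, $D_iXu=(Xu)_+$.

### 2.2 Multiple Kernel Learning and the NTK

For nonnegative weights $\eta$, the weighted masking kernel is $K(\eta)=\sum_{i=1}^p\eta_i\Phi_i\Phi_i^T$. MKL [6, 7] with coefficient $\mu>0$ minimizes

$$M_\mu(\eta,v)=\Big\|\sum_{i=1}^p\sqrt{\eta_i}\,\Phi_iv_i-y\Big\|^2+\mu\|v\|^2,\qquad \eta\in\Delta_p,\ v\in\mathbb R^{pd}. \tag{4}$$

For fixed $\eta$ this is ridge regression. Its fitted vector and its optimal value are, respectively,

$$K(\eta)\big(K(\eta)+\mu I\big)^{-1}y\qquad\text{and}\qquad y^T\big(I+K(\eta/\mu)\big)^{-1}y. \tag{5}$$

To define the NTK, take the outputs $(2m)^{-1/2}\sum_{j=1}^m a_jD(g_j)Xu_j$ with independent standard Gaussian $a_j,u_j,g_j$. Let $J_m$ be their Jacobian with respect to $(a,u)$. The NTK matrix is $H=\lim_{m\to\infty}J_mJ_m^T$.

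## 3 Gated ReLU as MKL by Rescaling

The proof of Theorem 4.3 in [1] chains three equivalences. The network is converted to a group lasso by [4]. The group lasso is converted to its squared version by a result on regularization paths [6]. The squared version is converted to MKL by a variational formula.

Both intermediate problems can be skipped. For $s>0$, define

$$T_s(\eta,v)=\big(\sqrt{s\eta},\ v/\sqrt s\big).$$

The network $(a,u)=T_s(\eta,v)$ has $a_iu_i=\sqrt{\eta_i}\,v_i$, so it computes the same predictor as $(\eta,v)$. Substituting in (2) gives

$$\boxed{F_\lambda\big(T_s(\eta,v)\big)=M_{\lambda/s}(\eta,v)+\lambda s.} \tag{6}$$

Thus MKL is network training restricted to the sphere $\|a\|^2=s$.

**Theorem 3.1** (Theorem 4.3 of [1]). *Gated ReLU training with a minimally complete gate set is equivalent to MKL, in the following sense.*

1. *Let $(a,u)$ minimize $F_\lambda$, with $s=\|a\|^2>0$. Up to sign changes $(a_i,u_i)\mapsto(-a_i,-u_i)$, it is the image under $T_s$ of a minimizer of $M_{\lambda/s}$. Conversely, $T_s$ maps every minimizer of $M_{\lambda/s}$ to a minimizer of $F_\lambda$.*
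2. *If $\Phi^Ty\ne0$, then every $\mu>0$ arises as $\lambda/s$ in this way.*

The excluded cases are trivial. A minimizer with $a=0$ is the zero network, which corresponds to $\mu=\infty$. If $\Phi^Ty=0$, both problems always return the zero predictor.

Writing a sparse penalty as a quadratic penalty on factors is an established idea, used in adaptive ridge regression [8] and in the Hadamard parametrization [9]. Our observation is that (2) and (4) are both already in factored form, so they can be compared directly.

## 4 NTK as a Frozen Output Layer

We next locate the NTK among the kernels $K(\eta)$. Let $\tilde\eta_i=\mathbb P[D(g)=D_i]$ for $g\sim\mathcal N(0,I_d)$, so that $\tilde\eta\in\Delta_p$.

**Theorem 4.1** (Theorem 5.1 of [1]). *Almost surely, the limit $H$ exists and equals $K(\tilde\eta)$. If the rows $x_k,x_l$ are nonzero and make an angle $\theta_{kl}$, then $H_{kl}=\frac{\pi-\theta_{kl}}{2\pi}\,x_k^Tx_l$.*

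The proof averages the Gram matrix of one neuron over its mask. This is the argument of [1] in matrix form, and we claim no new idea in it. The same kernel appears in [5].

**Corollary 4.2** (Corollary 5.2 of [1]). *The NTK ridge fit $H(H+\lambda I)^{-1}y$ is the fitted vector of*

$$\min_w\ \|\Phi w-y\|^2+\lambda\sum_{i=1}^p\|w_i\|^2/\tilde\eta_i,$$

*where blocks with $\tilde\eta_i=0$ are set to zero. It is also the fitted vector of $\min_uF_\lambda(\sqrt{\tilde\eta},u)$.*

**Remark 4.3 (Suboptimality of the NTK).** NTK regression freezes the output layer at a value that ignores $y$. Since $\tilde\eta$ is feasible, $\min_{\eta,v}M_\mu(\eta,v)\le\min_vM_\mu(\tilde\eta,v)$ for every $\mu>0$. This compares regularized training objectives, and it implies no ordering of prediction errors.

## 5 Analysis of Prediction Error

Let $y=y^*+\varepsilon$, where $y^*$ is the output of a teacher network (1) and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$. Fix any $w^*\in C$ with $\Phi w^*=y^*$. In either program, such a vector is obtained by merging teacher neurons with the same mask (and, for the ReLU program, the same output sign). That choice has $\|w^*\|_{2,1}\le\sum_j|a_j|\,\|u_j\|$.

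For a minimizer $\hat w$ of (3), the prediction error is

$$\mathcal E=\frac1n\|\Phi\hat w-y^*\|^2 .$$

Theorem 6.1 of [1] asserts that the gated program satisfies

$$\mathbb P\big[\mathcal E\le2\lambda\|w^*\|_{2,1}\big]\ge1-2e^{-t^2/8}\qquad\text{for }\lambda=t\sigma\|X\|_F/n,\quad t>0. \tag{7}$$

### 5.1 A Counterexample

**Theorem 5.1.** *Let $X=[\,\mathbf 1\ \ I_n\,]\in\mathbb R^{n\times(n+1)}$. For every teacher, every noise vector and every $\lambda>0$, the gated program satisfies*

$$\sqrt{\mathcal E}\ \ge\ \frac{\|\varepsilon\|_1}{n}-\lambda. \tag{8}$$

*In particular, take $\sigma=1$, $n\ge5000$, $0<t\le\sqrt{n/200}$ and $\lambda$ as in (7). Let the teacher be the single neuron $(Xe_1)_+$, with $\|w^*\|_{2,1}=1$. Then $2\lambda\|w^*\|_{2,1}\le0.2$, but $\mathcal E\ge0.36$ with probability greater than $0.99$.*

For $n=5000$ and $t=5$, statement (7) therefore assigns probability above $0.91$ to an event of probability below $0.01$. Other absolute constants would not help. For fixed $t$ and $n\to\infty$, the claimed error bound tends to zero, while (8) gives $\mathcal E\ge2/\pi-o(1)$ with probability tending to one.

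The faulty step in [1] is the inequality $\|X^TD_i\varepsilon\|\le\|X^T\varepsilon\|$. It fails because a mask can remove cancellation. For the design above with $n=4$, $\varepsilon=(1,1,-1,-1)$ and $D_i=\operatorname{diag}(1,1,0,0)$, it reads $\sqrt6\le2$.

### 5.2 Corrected Bounds

**Theorem 5.2.** *Let $t>0$ and $\lambda=t\sigma\|X\|_F/n$. Then*

$$\mathcal E\le\lambda\|w^*\|_{2,1} \tag{9}$$

*holds with probability at least*

- **(a)** *$1-2p\,e^{-t^2/8}$ for the gated program;*
- **(b)** *$1-2e^{-t^2/8}$ for the ReLU program.*

*Moreover, for each $X$, the largest probability that can replace the right side of (7) for all teachers is exactly $\mathbb P[\max_i\|X^TD_i\varepsilon\|\le n\lambda/2]$.*

By (a), the gated program attains the confidence in (7) once $t$ is replaced by $\sqrt{t^2+8\ln p}$ in the definition of $\lambda$. The design in Theorem 5.1 has $p=2^n$, so the order $\sqrt{\ln p}$ is necessary in the worst case.

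Part (b) shows that the cone constraints matter statistically. For the design and teacher of Theorem 5.1, take $t=n^{1/4}$. The error of the ReLU program then tends to zero in probability, and the error of the gated program does not.

The deterministic step of the proof is the standard slow-rate argument, in the form given by Bhaskar, Tang and Recht [10, Proposition 1]. The closest earlier work to (a) is that of Wang and Lin [11], who obtain ReLU prediction bounds from a group lasso over activation patterns. Part (b) follows the known use of contraction to control ReLU networks without counting patterns [12, 13]. The comparison we need is a case of Slepian's inequality [14], and we prove it one sign at a time, as is done for the contraction principle [15]. The reduction of a Gaussian norm to one coordinate is also classical; see [16] for sharp tail comparisons.

## 6 Discussion and Limitations

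The link between gated networks, MKL and the NTK follows from identity (6) and one expectation. These results of [1] hold at full strength. The prediction bound (7) does not, and each of our corrections changes its statement. Part (a) weakens the probability. Part (b) changes the estimator and measures the teacher by a representation that obeys the cone constraints.

Our counterexample uses a design on which every mask occurs, and (7) may still hold for particular designs. The last assertion of Theorem 5.2 gives the exact criterion. Like [1], we bound only the in-sample error of global minimizers. Our results do not bear on the experiments reported there.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 3.1

**Part 1.** Sign changes preserve $F_\lambda$, so we may restrict to $a\ge0$. The map $T_s$ is a bijection from $\Delta_p\times\mathbb R^{pd}$ onto $\{(a,u):a\ge0,\ \|a\|^2=s\}$. By (6), it changes the objective by a constant. By hypothesis, its range contains a global minimizer of $F_\lambda$. Both assertions follow.

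**Part 2.** For $b\ge0$, let

$$V(b)=\min\Big\{y^T(I+K(\beta))^{-1}y\ :\ \beta\ge0,\ \textstyle\sum_i\beta_i=b\Big\}.$$

The expression being minimized equals $\max_z\{2z^Ty-z^T(I+K(\beta))z\}$, a maximum of affine functions of $\beta$. Hence $V$ is convex. By (5), $V(b)=\min M_{1/b}$ for $b>0$.

Since $\Phi^Ty\ne0$, minimizers of $M_{1/b}$ have $v\ne0$, so $V$ is strictly decreasing. It therefore has a supporting line at $1/\mu$ with slope $-\lambda^2$ for some $\lambda>0$. By (6), the minimum of $F_\lambda$ subject to $\|a\|^2=\lambda b$ is $V(b)+\lambda^2b$; this also holds for $b=0$. This value is least at $b=1/\mu$, so $F_\lambda$ has a minimizer with $s=\lambda/\mu$. ∎

### A.2 Proof of Theorem 4.1 and Corollary 4.2

The Jacobian of one neuron $aD(g)Xu$ is $D(g)X\,[\,u\ \ aI_d\,]$. Since $\mathbb E[uu^T+a^2I_d]=2I_d$, independence and the law of large numbers give

$$H=\mathbb E\big[D(g)XX^TD(g)\big]=\sum_{i=1}^p\tilde\eta_i\,D_iXX^TD_i=K(\tilde\eta).$$

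The $(k,l)$ entry is $x_k^Tx_l\,\mathbb P[x_k^Tg\ge0,\ x_l^Tg\ge0]$. The event is a wedge of angle $\pi-\theta_{kl}$, so by rotation invariance its probability is $(\pi-\theta_{kl})/2\pi$.

For the corollary, substitute $w_i=\sqrt{\tilde\eta_i}\,v_i$ in the first problem, and use (6) with $s=1$ in the second. Up to an additive constant, both become $\min_vM_\lambda(\tilde\eta,v)$. Now apply (5). ∎

### A.3 Proof of Theorem 5.1

Let $r=y-\Phi\hat w$. Adding $h$ to the block $\hat w_i$ changes the loss by $-\frac2nr^T\Phi_ih+O(\|h\|^2)$ and raises the penalty by at most $\lambda\|h\|$. So, for any design, optimality in the gated program gives

$$\|X^TD_ir\|\le n\lambda/2\qquad\text{for all }i. \tag{10}$$

For $X=[\,\mathbf 1\ \ I_n\,]$, the gates $(0,\pm1,\dots,\pm1)$ produce all $2^n$ masks. The first coordinate in (10) gives $|\mathbf 1^TD_ir|\le n\lambda/2$. Apply this to the mask of the positive entries of $r$ and to the mask of its negative entries. Adding the two bounds gives $\|r\|_1\le n\lambda$. Since $\Phi\hat w-y^*=\varepsilon-r$,

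$$\sqrt{\mathcal E}\ge\frac{\|\varepsilon-r\|_1}{n}\ge\frac{\|\varepsilon\|_1}{n}-\lambda .$$

For the stated parameters, $\|X\|_F=\sqrt{2n}$, so $\lambda\le0.1$. The variable $\|\varepsilon\|_1/n$ has mean $\sqrt{2/\pi}>0.79$ and variance $(1-2/\pi)/n<0.4/5000$. By Chebyshev's inequality, it is below $0.7$ with probability at most $0.4/(5000\cdot0.09^2)<0.01$. Outside this event, $\mathcal E\ge0.6^2=0.36$. ∎

### A.4 Proof of Theorem 5.2

**Reduction to the noise.** Set

$$Z=\max_i\|X^TD_i\varepsilon\|\quad\text{(gated program)},\qquad Z=\sup_{\|u\|\le1}|\varepsilon^T(Xu)_+|\quad\text{(ReLU program)}.$$

In both cases, $|\varepsilon^T\Phi w|\le Z\|w\|_{2,1}$ for all $w\in C$. Suppose that $Z\le n\lambda/2$, and put $\delta=\Phi(\hat w-w^*)$. The directional derivative of the objective at $\hat w$ towards $w^*$ is nonnegative. By convexity of the norm, this gives

$$\frac2n\|\delta\|^2\le\frac2n\varepsilon^T\delta+\lambda\big(\|w^*\|_{2,1}-\|\hat w\|_{2,1}\big)\le2\lambda\|w^*\|_{2,1},$$

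which is (9).

Conversely, take $w^*=0$ in the gated program. The event in (7) then forces $\Phi\hat w=0$, so $r=\varepsilon$, and (10) gives $Z\le n\lambda/2$. This proves the last assertion of the theorem.

It remains to bound $\mathbb P[Z>n\lambda/2]$. By homogeneity of $Z$, we may assume $\sigma=\|X\|_F=1$, so that the threshold is $t/2$.

**Part (a).** Let $\xi,\xi_1,\xi_2,\dots$ be independent standard normal variables. If $z$ is a centered Gaussian vector with $\mathbb E\|z\|^2\le1$, then $\|z\|^2$ is distributed as $\sum_k\gamma_k\xi_k^2$, with $\gamma_k\ge0$ and $\sum_k\gamma_k\le1$. Jensen's inequality gives

$$\mathbb E\,\psi(\|z\|^2)\le\mathbb E\,\psi(\xi^2)\qquad\text{for convex nondecreasing }\psi\text{ on }[0,\infty). \tag{11}$$

For $s>0$, take $\psi(x)=\cosh(s\sqrt x)$, a power series with nonnegative coefficients. By Markov's inequality,

$$\mathbb P[\|z\|>s]\le\frac{e^{s^2/2}}{\cosh(s^2)}\le2e^{-s^2/2}. \tag{12}$$

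(This also establishes Lemma A.1 of [1], whose proof there replaces a factor $2^d$ by $2$.) Since $\mathbb E\|X^TD_i\varepsilon\|^2=\|D_iX\|_F^2\le1$, a union bound with $s=t/2$ proves (a).

**Part (b).** Define

$$L=\|X^T\varepsilon\|=\sup_{\|u\|\le1}\varepsilon^TXu,\qquad A_\pm=\sup_{\|u\|\le1}\pm\varepsilon^T|Xu|\ \ge0,\qquad A=\max\{A_+,A_-\}.$$

The identity $2(z)_+=z+|z|$ gives $Z\le(L+A)/2$. We claim that

$$\mathbb E\,\psi(A_\pm)\le\mathbb E\,\psi(L)\qquad\text{for every nondecreasing }\psi\ge0. \tag{13}$$

By symmetry it suffices to treat $A_+$. Remove the absolute values from $\sum_k\varepsilon_k|x_k^Tu|$ one at a time. At step $k$, condition on everything except the sign of $\varepsilon_k$. Let $\beta(u)=|\varepsilon_k|\,x_k^Tu$, and let $\alpha(u)$ be the sum of the other terms. Before the step, the two equally likely values of the supremum are $\sup(\alpha\pm|\beta|)$. After it, they are $Q_\pm=\sup(\alpha\pm\beta)$. Claim (13) follows because

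$$\sup(\alpha+|\beta|)=\max\{Q_+,Q_-\},\qquad\sup(\alpha-|\beta|)\le\min\{Q_+,Q_-\}.$$

Together, (12), (13) and a union bound already give $\mathbb P[Z>t/2]\le6e^{-t^2/8}$. The remaining calculation lowers $6$ to $2$. Put $\tau=t^2/4$, so that the goal is $e^{\tau/2}\,\mathbb P[Z^2>\tau]\le2$. This is trivial for $\tau\le1$.

*The range $1\le\tau\le5/3$.* Let $\ell=\mathbb EL$. Since $A\le\ell+(A_+-\ell)_++(A_--\ell)_+$ and $\mathbb EL^2=1$, inequality (13) gives

$$\mathbb EA\le\ell+2\,\mathbb E(L-\ell)_+=\ell+\mathbb E|L-\ell|\le\ell+\sqrt{1-\ell^2}.$$

Hence $\mathbb EZ\le\ell+\frac12\sqrt{1-\ell^2}\le\sqrt5/2$. The function $e^{\tau/2}/\sqrt\tau$ increases for $\tau\ge1$, so Markov's inequality yields

$$e^{\tau/2}\,\mathbb P[Z^2>\tau]\le\frac{\sqrt5}{2}\cdot\frac{e^{\tau/2}}{\sqrt\tau}\le\frac{\sqrt3}{2}\,e^{5/6}<2.$$

The last step holds because $e^5<149<(16/3)^3$.

*The range $\tau\ge5/3$.* Put $c=\tau-5/3\ge0$. The density $q(x)\propto x^{-1/2}e^{-x/2}$ of $\xi^2$ satisfies $q(x+c)\le e^{-c/2}q(x)$. Combined with (11), this gives

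$$\mathbb E(L^2-c-b)_+\le e^{-c/2}\,\mathbb E(\xi^2-b)_+\qquad(b\ge0).$$

The last expectation equals $1$ at $b=0$ and $\sqrt{2/(\pi e)}<\frac12$ at $b=1$. From $Z^2\le(L^2+A^2)/2$ we obtain

$$\big(Z^2-c-\tfrac12\big)_+\le\tfrac12(L^2-c)_++\tfrac12(A_+^2-c-1)_++\tfrac12(A_-^2-c-1)_+ .$$

By (13), the right side has mean at most $(\frac12+\frac14+\frac14)e^{-c/2}=e^{-c/2}$. The left side exceeds $7/6$ when $Z^2>\tau$. Therefore

$$e^{\tau/2}\,\mathbb P[Z^2>\tau]\le\frac67\,e^{5/6}<\frac{\sqrt3}{2}\,e^{5/6}<2.$$

This proves (b). ∎
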